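# Distribution-Agnostic Database De-Anonymization With Rare Attribute Values: The Exact Capacity For A Fixed Output Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakirtas and Erkip showed that, over a fixed alphabet, not knowing the distributions costs nothing in database matching capacity under obfuscation and column repetitions. We determine how far this extends when the i.i.d. entries of the anonymized database come from an arbitrarily large alphabet. We assume a fixed output alphabet, at most linearly many seeds, and a limiting joint law for the expected count and the output distribution of a random symbol. The distribution-agnostic capacity is then the integral of an explicit Poisson-sampled mutual information. Below it, an exhaustive-search scheme that knows none of the distributions matches almost every row. Above it, every scheme matches a vanishing fraction of the rows on average over relabelings of the symbols, even if it knows everything about the model except the relabeling. With $m$ rows and $n$ columns, alphabets of size $o(mn)$ cause no loss, even without seeds. Alphabets of size $\Theta(mn)$ can cause a loss that $O(m)$ seeds do not remove. We also show that learning from the seeds and then matching each row separately can fail completely at rates below capacity.

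## I. Introduction

Removing the names from a table of user records gives little protection when a correlated table with names is available [2], [3]. The information-theoretic study of this attack asks how many users can be re-identified from a given number of attributes [4]–[6].

Bakirtas and Erkip added synchronization errors to this problem, in the form of random column deletions and replications. For known distributions and i.i.d. entries, they found the matching capacity $I(X;Y^S|S)$ [7]. In [1] they attained the same capacity with unknown distributions. Their scheme uses $\omega(\log n)$ seed rows to locate the deletions and estimate the obfuscation, and then tests rows for joint typicality. The alphabet is fixed, so every symbol is seen many times.

Attributes such as locations, web addresses and search queries behave differently. Their rare values can make up a constant fraction of the data. In this paper, we let the alphabet of the anonymized database grow arbitrarily, keep the output alphabet of the obfuscation fixed, and allow $\beta m+o(m)$ seeds for $m$ rows. When the distributions have a limiting profile (Definition 4), the distribution-agnostic capacity is

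$$C=\int_\beta^{\beta+1}J(t)\,dt .$$

Here $J(t)$ is the information per column available about a new row once $tm$ matched rows have been seen. The converse holds within the relabelings of each given distribution, so one scheme is optimal for every profile. The formula gives a necessary and sufficient condition for the no-loss conclusion of [1]. We also prove that schemes which match each row separately cannot exceed $J(\beta)$, which can be zero when $C$ is positive. Our scheme searches over all matchings, so it does not retain the polynomial runtime of [1].

The closest result we know is due to Wang and Hu [8], for Gaussian databases. They show that an unknown law costs nothing in dimension $o(\sqrt{m\log m})$, and they find the threshold for two databases with unknown rotations at the critical dimension. They too maximize a mixture likelihood and use convexity to exclude partly correct matchings. Their converse at the critical dimension bounds the matched fraction away from one. We treat discrete data with arbitrary symbol frequencies, synchronization errors and seeds, and our converse drives the matched fraction to zero. For shuffled regression with unknown coefficients, see [9], [10].

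Several of our tools come from elsewhere. The scaling of rare symbols follows [11], and the comparison with an oracle that knows the distribution up to relabeling follows [12]. Our score combines Good's grouping of symbols by count [13] with empirical Bayes estimation [14], [15]. Splitting a permutation into three sets of independent pairs appears in [9], and converses through the overlap of a posterior sample appear in [16]. The integral formula resembles the Maxwell construction of coding theory [17].

Section II describes the model. Section III states and proves the main result, and Section IV evaluates it in examples. Section V concludes. The supporting proofs are in the Appendix.

*Notation:* Logarithms are base 2, and $[n]=\{1,\dots,n\}$. The set of probability mass functions (pmfs) on $\mathcal Y$ is $\Delta$. For $\theta\in\Delta$ and a word $\omega$ over $\mathcal Y$, we write $\theta(\omega)=\prod_a\theta(\omega_a)$, which is 1 for the empty word.

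## II. Problem Formulation

Definitions 1–3 give the model of [1], except that $\mathcal X$, $p_X$ and $p_{Y|X}$ may depend on $n$. The finite output alphabet $\mathcal Y$ and the distribution $p_S$ are fixed.

**Definition 1 (Anonymized Database).** The anonymized database $\mathbf X$ is an $m\times n$ matrix with i.i.d. entries drawn from $p_X$ on a finite alphabet $\mathcal X$. Here $m=m_n$, and the growth rate is $R=\lim\frac1n\log m\in(0,\infty)$.

**Definition 2 (Labeled Correlated Database).** The repetition pattern $S^n$ has i.i.d. entries drawn from $p_S$ on $\{0,\dots,s_{\max}\}$, with $\delta=p_S(0)<1$. The permutation $\sigma$ of $[m]$ is uniform, and $\mathbf X,S^n,\sigma$ are independent.

Write $W_x=p_{Y|X}(\cdot|x)\in\Delta$. Each entry $X_{i,j}$ independently produces a *block* of $S_j$ i.i.d. letters from $W_{X_{i,j}}$. The blocks of row $i$ are concatenated into $V_i\in\mathcal Y^K$, where $K=\sum_jS_j$. The labeled database $\mathbf Y$ has rows $Y_{\sigma(i)}=V_i$.

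**Definition 3 (Seeds).** The seeds $(\mathbf G^{(1)},\mathbf G^{(2)})$ are $\Lambda_n\ge0$ additional matched row pairs, generated in the same way with the same $S^n$. We assume $\Lambda_n/m\to\beta\in[0,\infty)$.

**Definition 4 (Profile).** The distributions have *profile* $\nu$ if, for $X\sim p_X$, the law of

$$\big(mn\,p_X(X),\,W_X\big)$$

converges weakly to $\nu$ on $[0,\infty]\times\Delta$.

The first coordinate is the expected number of occurrences in $\mathbf X$ of a random symbol. We assume throughout that a profile exists. By compactness, this always holds along a subsequence.

**Definition 5 (Matching Scheme).** A matching scheme observes $(\mathbf X,\mathbf Y,\mathbf G^{(1)},\mathbf G^{(2)})$ and assigns to each row $l$ of $\mathbf Y$ a row $\psi(l)$ of $\mathbf X$. Its *matched fraction* is

$$P_{\rm match}=\frac1m\sum_{i=1}^m\Pr\big(\psi(\sigma(i))=i\big).$$

As in [1], success means almost-perfect recovery, that is, $P_{\rm match}\to1$.

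**Definition 6 (Relabeling).** For a permutation $\Phi$ of $\mathcal X$, the relabeled model replaces $p_X(x)$ and $W_x$ by $p_X(\Phi(x))$ and $W_{\Phi(x)}$.

Relabeling changes neither the profile nor the difficulty of matching with known distributions. We regard a rate as *distribution-agnostically achievable* if one scheme succeeds uniformly over all relabelings. For a scheme that uses the symbols of $\mathcal X$ only through equality tests, this is the same as succeeding on the original model.

**Definition 7 (Learning Curve).** Draw $(\lambda,\theta)\sim\nu$. Given this pair, a block is a word $Y^S$ with length $S\sim p_S$ and i.i.d. letters from $\theta$. For $t\in[0,1+\beta]$, define an observation $Z_t$ as follows.

- If $\lambda<\infty$, draw $N\sim\mathrm{Poisson}((1+\beta)\lambda)$ independent blocks, and keep each one independently with probability $t/(1+\beta)$. Then $Z_t$ consists of $N$ and the kept blocks.
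- If $\lambda=\infty$, set $N=\infty$ and $Z_t=(\infty,\theta)$.

With one further block $Y^S$, put

$$J(t)=I(Z_t;Y^S|S),\qquad \bar C=I(\theta;Y^S|S),\qquad H_0=H(Y^S|S).$$

The function $J$ is nondecreasing, since $Z_t$ can be simulated from $Z_{t'}$ when $t<t'$. Appendix B shows that it is continuous.

**Remark 1 (Known Distributions).** Weak convergence gives $\bar C=\lim I(X;Y^S|S)$, and this remains the capacity when the distributions and $S^n$ are known. Indeed, since $\mathcal Y$ is fixed, the information density of a matching row pair has variance $O(n)$. For $R<\bar C$ it exceeds $n(R+\bar C)/2$ with probability tending to one. A non-matching pair does so with probability at most $2^{-n(R+\bar C)/2}$. Fano's inequality gives the converse.

We use three standard facts.

**Proposition 1 (Standard Bounds).**

**(a)** (Markov's inequality.) If $U$ has pmf $P$ and $P'$ is any pmf, then $\Pr(P'(U)>aP(U))\le1/a$ for $a>0$.

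**(b)** [18, Ch. 11] If $g^k\in\Gamma^k$ has empirical distribution $P$, then at least $(k+1)^{-|\Gamma|}/\prod_iP(g_i)$ sequences have that empirical distribution.

**(c)** [19] If $f$ is a function of $k$ independent variables, and changing one variable changes $f$ by at most $b$, then $\Pr(|f-\mathbb Ef|>\epsilon k)\le2e^{-2\epsilon^2k/b^2}$.

## III. Main Result

**Theorem 1 (Distribution-Agnostic Matching Capacity).** *Consider the model of Section II, with fixed output alphabet, profile $\nu$ and seed ratio $\beta<\infty$. Let*

$$C=\int_\beta^{\beta+1}J(t)\,dt. \tag{1}$$

**(a)** *If $R<C$, Algorithm 1 has $P_{\rm match}\to1$ uniformly over relabelings. It uses no knowledge of $p_X$, $p_{Y|X}$, $p_S$ or $\nu$.*

**(b)** *If $R>C$ and the relabeling is uniformly random, every scheme has $P_{\rm match}\to0$. This holds even if the scheme is given $S^n$, $p_S$ and the distributions before relabeling.*

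To interpret (1), imagine matching the rows one at a time. Each row costs $nR$ bits. Once $tm$ pairs are known, including the seeds, the next row supplies $nJ(t)$ bits. The theorem says that only the total matters: early rows may run a deficit if later rows repay it.

**Corollary 1 (No-Loss Condition).** *In the setting of Theorem 1, $C=\bar C$ if and only if $\theta$ is almost surely constant on the event $\{\lambda<\infty\}$. In particular, $C=\bar C$ whenever $|\mathcal X|=o(mn)$, even with no seeds.*

*Proof.* We have $\bar C-J(t)=I(\theta;Y^S|S,Z_t)$. Under the stated condition, $\theta$ is a function of $Z_t$, so this vanishes.

Otherwise $\theta$ is not constant given $N=0$, because $\Pr(N=0|\lambda)>0$ for every finite $\lambda$. Since $\delta<1$,

$$\bar C-C\ge\Pr(N=0)\,I(\theta;Y^S|S,N=0)>0.$$

Finally, $\Pr(mn\,p_X(X)\le a)\le a|\mathcal X|/(mn)$ for every $a>0$. So $|\mathcal X|=o(mn)$ forces $\lambda=\infty$ almost surely. ∎

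Fixed distributions with $\mathcal Y=\mathcal X$ give the capacities in [1, Theorems 1 and 2]. Section IV-A shows that $o(mn)$ cannot be replaced by $O(mn)$.

Sections III-A to III-C develop the likelihood bounds that prove both parts of Theorem 1. Section III-D gives the scheme, Section III-E completes the proof, and Section III-F treats row-wise schemes.

### A. Mixture Likelihoods

We adopt two conventions for all proofs. First, we take $S^n$ to be the initial segment of one infinite sequence and condition on that sequence. Almost surely its empirical distribution converges to $p_S$, so we treat it as deterministic with this property. Bounded convergence removes the conditioning. Second, the relabeling $\Phi$ is uniformly random.

Let $\mathcal G$ index the seeds, and put $\mathcal U=[m]\cup\mathcal G$ and $r=|\mathcal U|$. Stack $\mathbf X$ and $\mathbf G^{(1)}$ into a matrix $\mathbf X^+$, in which symbol $x$ occurs $c_x$ times. For $u\in\mathcal G$, let $V_u$ be the corresponding row of $\mathbf G^{(2)}$.

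Let $\mathcal S$ be the set of patterns in $\{0,\dots,s_{\max}\}^n$ with sum $K$. A pattern $s^n\in\mathcal S$ cuts $v\in\mathcal Y^K$ into blocks $v[s^n,j]$ of lengths $s_j$. For the true pattern we write $v[j]$. For every $\Phi$, the rows $V_u$ are i.i.d. with the same pmf

$$Q(v)=\prod_{j=1}^n\mathbb E\big[W_X(v[j])\big].$$

For $B\subseteq\mathcal U$, write $V_B=(V_u)_{u\in B}$ and $Q_B=\prod_{u\in B}Q(V_u)$.

A *symmetric prior* $\mu$ assigns to each count vector $\mathbf c=(c_x)$ a probability measure $\mu_{\mathbf c}$ on channels $w\in\Delta^{\mathcal X}$. This measure must be invariant under the permutations of $\mathcal X$ that preserve $\mathbf c$. Its mixture likelihood is

$$M^\mu_{s^n}(v_B)=\int\prod_{u\in B}\prod_{j=1}^n w_{X_{u,j}}\big(v_u[s^n,j]\big)\,\mu_{\mathbf c}(dw). \tag{2}$$

Given $\mathbf X^+$, these are pmfs in $v_B$, consistent under marginalization. We omit the subscript when $s^n=S^n$. Two kinds of symmetric prior matter.

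**(i)** A *kernel* $\kappa=(\kappa_c)_{c\ge0}$ is a sequence of probability measures on $\Delta$. It defines the prior under which the $w_x\sim\kappa_{c_x}$ are independent. We put

$$\hat M(v_B)=\max_{s^n\in\mathcal S}\ \sup_\kappa M^\kappa_{s^n}(v_B).$$

**(ii)** The posterior of $\Phi$ given $\mathbf X^+$ is proportional to $\prod_xp_X(\Phi(x))^{c_x}$. So the conditional law of $(W_{\Phi(x)})_x$ is a symmetric prior. Its mixture under the true pattern, denoted $M^*$, is the true conditional pmf of $V_B$ given $\mathbf X^+$.

Call a kernel *regular* if all $\kappa_c$ have the same finite support $\Gamma$, every pmf in $\Gamma$ is strictly positive, and $\kappa_c$ is uniform on $\Gamma$ for all large $c$. Finitely many regular kernels dominate all symmetric priors, whatever the alphabet size.

**Lemma 1 (Finite Reduction).** *For every $\epsilon>0$ there is a finite set $\mathcal K_\epsilon$ of regular kernels, independent of $n$, such that for all large $n$,*

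$$M^\mu_{s^n}(v_B)\le2^{\epsilon rn}\max_{\kappa\in\mathcal K_\epsilon}M^\kappa_{s^n}(v_B)$$

*for every symmetric prior $\mu$ and all $\mathbf X^+,s^n,B,v_B$.*

*Proof.* See Appendix A. ∎

### B. Correctly Matched Rows

Let $\Psi(t)=\int_0^tJ(u)\,du$. The next lemma measures the information in any set of correct pairs. It also shows that the fitted likelihood $\hat M$ is as good as $M^*$ to first order, and no better.

**Lemma 2 (Information In Correct Pairs).** *For every $\epsilon>0$, with probability tending to one,*

$$\left|\frac1{mn}\log\frac{M(V_{T\cup\mathcal G})}{Q_{T\cup\mathcal G}}-\Psi\Big(\beta+\frac{|T|}m\Big)\right|\le\epsilon$$

*for all $T\subseteq[m]$ and both $M\in\{\hat M,M^*\}$.*

*Proof.* See Appendix B. ∎

### C. Mismatched Rows

For a permutation $\pi$ of $[m]$, let $V^\pi$ be the array with rows $V_{\pi(i)}$ for $i\in[m]$, followed by the unchanged seed rows. It corresponds to the candidate matching $\sigma\circ\pi$. Let $\Pi_T$ be the set of permutations whose set of fixed points is exactly $T$.

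The channel can have order $mn$ free parameters, so a union bound over channels would lose a constant in the rate. Moreover, the wrong pairs in a cycle of $\pi$ are dependent. Nevertheless, each wrong pair adds essentially at most $\log m$ bits.

**Lemma 3 (Information In Wrong Pairs).** *Let $d=\big(\sum_{a=0}^{s_{\max}}|\mathcal Y|^a\big)^2$. Fix a symmetric prior $\mu$ and $s^n\in\mathcal S$, and let $M=M^\mu_{s^n}$. With probability at least $1-2^{1-m}$, for all $T\subseteq[m]$,*

$$\sum_{\pi\in\Pi_T}\frac{M(V^\pi)}{Q_{\mathcal U}}\le\frac{M(V_{T\cup\mathcal G})}{Q_{T\cup\mathcal G}}\;m^{m-|T|}\,\big(2^{13}(n+1)^d\big)^m .$$

*Proof.* See Appendix C. ∎

The last factor is $2^{o(mn)}$ and does not depend on $\mathcal X$.

### D. Distribution-Agnostic De-Anonymization Scheme

The scheme estimates the matching and the repetition pattern together. For each class of symbols with equal counts, it fits one prior on output distributions.

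> **Algorithm 1: Matching By Mixture Likelihood**
>
> **Input:** $\mathbf X,\mathbf Y,\mathbf G^{(1)},\mathbf G^{(2)},\mathcal Y,s_{\max}$.
>
> 1. Compute the counts $c_x$.
> 2. For each permutation $\sigma'$ of $[m]$ and each $s^n\in\mathcal S$:
>    - Pair row $i$ of $\mathbf X$ with row $\sigma'(i)$ of $\mathbf Y$, and append the seed pairs.
>    - Cut the labeled rows according to $s^n$. Let $\omega_x$ be the concatenation of all blocks facing the symbol $x$.
>    - Compute the score $\displaystyle\prod_{c\ge1}\ \sup_{\kappa_c}\prod_{x:c_x=c}\int\theta(\omega_x)\,\kappa_c(d\theta)$.
>
> **Output:** $\psi=(\sigma')^{-1}$ for a pair $(\sigma',s^n)$ of largest score.

The best score of the candidate $\sigma\circ\pi$ is $\hat M(V^\pi)$. Ties are broken in a fixed order. The algorithm only compares symbols of $\mathcal X$ for equality, so its matched fraction is the same for every $\Phi$. It therefore suffices to analyze it under a random $\Phi$.

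### E. Proof of Theorem 1

Since $J$ is nondecreasing, for every $t\in[0,1]$,

$$\Psi(\beta+t)-\Psi(\beta)\le tC,\qquad \Psi(\beta+1)-\Psi(\beta+t)\ge(1-t)C. \tag{3}$$

Below, $t=|T|/m$, and the constants in $O(\epsilon)$ depend only on $\beta$.

*Achievability.* Let $R<C$. We have $|\mathcal S|\le(s_{\max}+1)^n$, while $m$ is exponential in $n$. So with probability tending to one, Lemma 3 holds for all $\kappa\in\mathcal K_\epsilon$ and $s^n\in\mathcal S$ simultaneously. Applying Lemmas 1, 3 and 2 in this order gives, for all $T$ and $\pi\in\Pi_T$,

$$\frac1{mn}\log\frac{\hat M(V^\pi)}{Q_{\mathcal U}}\le\Psi(\beta+t)+(1-t)R+O(\epsilon).$$

For the true matching, the left side is at least $\Psi(\beta+1)-\epsilon$ by Lemma 2. By (3),

$$\frac1{mn}\log\frac{\hat M(V^\pi)}{\hat M(V_{\mathcal U})}\le-(1-t)(C-R)+O(\epsilon).$$

Fix $\xi>0$ and take $\epsilon$ small. With probability tending to one, every candidate with at least $\xi m$ errors scores less than the true matching. This proves (a).

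*Converse.* Let $R>C$. The posterior probability of the matching $\sigma\circ\pi$ is $M^*(V^\pi)/\Xi$, where $\Xi=\sum_\pi M^*(V^\pi)$.

Given $\mathbf X^+$, the pmf of $(\mathbf Y,\mathbf G^{(2)})$ at its observed value is $\Xi/m!$. The product $M^*(V_{\mathcal G})Q_{[m]}$ is another pmf evaluated at the same value. By Proposition 1(a), with probability at least $1-2^{-m}$,

$$\frac{\Xi}{Q_{\mathcal U}}\ge2^{-m}\,m!\,\frac{M^*(V_{\mathcal G})}{Q_{\mathcal G}}.$$

Combine this with Lemmas 2 and 3 for $M^*$, and with $\log m!=mnR+o(mn)$. With probability tending to one, for all $T$,

$$\frac1{mn}\log\sum_{\pi\in\Pi_T}\frac{M^*(V^\pi)}{\Xi}\le\Psi(\beta+t)-\Psi(\beta)-tR+O(\epsilon)\le-t(R-C)+O(\epsilon).$$

There are only $2^m$ sets $T$. Hence, for every $\xi>0$, the posterior mass of the matchings that agree with $\sigma$ on at least $\xi m$ rows tends to zero in probability.

Let $P_{i,l}$ be the posterior probability that $\sigma(i)=l$. Given the observations, $\sigma$ and a fresh posterior sample are i.i.d. Their expected fraction of agreement is therefore $\frac1m\mathbb E\sum_{i,l}P_{i,l}^2$, and we have shown that it vanishes. By the Cauchy–Schwarz inequality, every scheme satisfies

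$$P_{\rm match}=\frac1m\,\mathbb E\sum_lP_{\psi(l),l}\le\Big(\frac1m\,\mathbb E\sum_{i,l}P_{i,l}^2\Big)^{1/2}\to0 .$$

This proves (b). ∎

### F. Row-Wise Setting

Call a scheme *row-wise* if $\psi(l)$ depends on $\mathbf Y$ only through the row $Y_l$. It may use $\mathbf X$, the seeds, $S^n$ and the distributions before relabeling in any way. Once the pattern is known, the estimate-then-test rule in steps (iii)–(v) of [1, Section III-C] is row-wise.

**Theorem 2 (Limit Of Row-Wise Matching).** *In the setting of Theorem 1, under a uniformly random relabeling, every row-wise scheme satisfies*

$$\limsup_{n\to\infty}P_{\rm match}\le J(\beta)/R .$$

*Proof.* See Appendix D. ∎

Thus the rates with $J(\beta)<R<C$ are achievable, but no improvement to the seed-based estimator or to the row test reaches them.

## IV. Examples

### A. Uniform Attributes Under Coarsening

Let $p_X$ be uniform with $mn/|\mathcal X|\to\lambda\in(0,\infty)$. Let $Y=f(X)$ for an unknown balanced function $f:\mathcal X\to\{0,1\}$. Then $\bar C=1-\delta$.

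One nonempty block reveals $\theta$, and the number of nonempty blocks in $Z_t$ is Poisson with mean $(1-\delta)\lambda t$. Therefore

$$J(t)=(1-\delta)\big(1-e^{-(1-\delta)\lambda t}\big),\qquad C=1-\delta-e^{-(1-\delta)\lambda\beta}\,\frac{1-e^{-(1-\delta)\lambda}}{\lambda}.$$

The loss is positive for all finite $\lambda$ and $\beta$. With $o(m)$ seeds, $C>0$, while every row-wise scheme has $P_{\rm match}\to0$. The table evaluates the formulas at $\delta=0.3$, where $\bar C=0.7$.

| $\lambda$ | $C$ at $\beta=0$ | $C$ at $\beta=1/2$ | Row-wise bound at $\beta=1/2$ |
|---|---|---|---|
| 1 | 0.197 | 0.345 | 0.207 |
| 2 | 0.323 | 0.513 | 0.352 |
| 5 | 0.506 | 0.666 | 0.578 |

The formula also gives sharp seed thresholds. For $\lambda=1$ and $\delta=0$, the seedless capacity is $1/e$. At $R=1/2$, the matched fraction jumps from zero to one at $\beta=\ln(2-2/e)\approx0.234$. A row-wise scheme needs $\beta\ge\ln2\approx0.693$.

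### B. Exponentially Large Alphabets

Let $\mathcal X=\{1,\dots,\lceil2^{\alpha n}\rceil\}$ with $\alpha>0$. Let $W_x$ take one of two fixed distinct values according to the parity of $x$, before relabeling. The following conclusions hold for every finite $\beta$.

If $p_X$ is uniform, then $C=\bar C$ for $R>\alpha$ and $C=0$ for $R<\alpha$. So matching succeeds for $\alpha<R<\bar C$ and fails completely for $R<\alpha$. Unlike in the distribution-aware problem, adding users can make de-anonymization possible.

If $p_X(x)\propto1/x$, as in Zipf's law, then $\frac1n\log X$ is asymptotically uniform on $[0,\alpha]$ and independent of the parity. Thus $\lambda=\infty$ with probability $\min\{R/\alpha,1\}$, and $\lambda=0$ otherwise, independently of $\theta$. This gives

$$C=\bar C\min\{R/\alpha,1\}.$$

For $\alpha<\bar C$, every rate below $\bar C$ is achievable. For $\alpha>\bar C$, the matched fraction vanishes at every positive rate.

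## V. Conclusion

For i.i.d. databases with a fixed output alphabet, a limiting profile and at most linearly many seeds, we have found the exact cost of not knowing the distributions. It is zero precisely when the symbols with bounded expected counts asymptotically share one output distribution or carry no mass. Unmatched rows can supply information that no row-wise scheme can use. We leave open the case of a growing output alphabet, and whether rates between $J(\beta)$ and $C$ can be reached in time polynomial in the database size.

## Appendix

### A. Proof of Lemma 1

Let $\eta=\epsilon/(s_{\max}+2)$. A pmf $P$ on $k$ points can be rounded to the pmf $[P]$ proportional to $\lfloor bP(\cdot)\rfloor+1$, where the integer $b$ satisfies $1+k/b\le2^\eta$. The rounded pmf is strictly positive, has finitely many possible values, and satisfies $P\le2^\eta[P]$.

Let $\Gamma$ be the set of roundings of pmfs on $\mathcal Y$, and let $\mathcal P$ be the set of roundings of pmfs on $\Gamma$. Choose $L$ with $|\Gamma|\le2^{\eta L}$. Let $\mathcal K_\epsilon$ consist of the kernels with $\kappa_c\in\mathcal P$ for $c<L$ and $\kappa_c$ uniform on $\Gamma$ for $c\ge L$. For any pmfs $P_1,P_2,\dots$ on $\Gamma$, some $\kappa\in\mathcal K_\epsilon$ then satisfies

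$$P_c\le2^{\eta c}\kappa_c\quad\text{for all }c\ge1. \tag{4}$$

In (2), replace $w_x$ by $g_x=[w_x]$ for each $x$ with $c_x\ge1$. This costs a factor of at most $2^{\eta s_{\max}rn}$. The induced law $\mu'$ of $g$ is invariant under permutations within each count class.

Fix $g$, and let $P_c$ be its empirical distribution on $\{x:c_x=c\}$, chosen arbitrarily if this class is empty. All rearrangements of $g$ within the classes $c<L$ are equally likely, and each class has at most $rn$ symbols. Proposition 1(b) and (4) give a $\kappa\in\mathcal K_\epsilon$ with

$$\mu'(g)\le(rn+1)^{L|\Gamma|}\prod_{x:1\le c_x<L}P_{c_x}(g_x)\le(rn+1)^{L|\Gamma|}\,2^{\eta rn}\prod_{x:c_x\ge1}\kappa_{c_x}(g_x).$$

The last step also uses $\sum_xc_x=rn$ and $2^{\eta c}/|\Gamma|\ge1$ for $c\ge L$.

Bound the right side by its sum over $\kappa\in\mathcal K_\epsilon$, and substitute into the rounded mixture. We obtain

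$$M^\mu_{s^n}(v_B)\le(rn+1)^{L|\Gamma|}\,2^{(s_{\max}+1)\eta rn}\sum_{\kappa\in\mathcal K_\epsilon}M^\kappa_{s^n}(v_B).$$

The lemma follows because $|\mathcal K_\epsilon|(rn+1)^{L|\Gamma|}\le2^{\eta rn}$ for large $n$. ∎

### B. Proof of Lemma 2

Throughout, $B=T\cup\mathcal G$ and $\tau=|B|/r$. For a word $\omega$, write $\kappa_c[\omega]=\int\gamma(\omega)\,\kappa_c(d\gamma)$.

*Step 1: The marginal likelihood.* The variable $-\log Q(V_u)$ is a sum of $n$ independent terms. Their second moments are bounded in terms of $|\mathcal Y|$ and $s_{\max}$, and the sum has mean $nH_0+o(n)$. Hence $\mathbb E\sum_u|\log Q(V_u)+nH_0|=o(rn)$. By Markov's inequality,

$$\max_B\Big|\frac1{rn}\log Q_B+\tau H_0\Big|\to0\quad\text{in probability}. \tag{5}$$

*Step 2: Concentration for a regular kernel.* Fix a regular $\kappa$ with support $\Gamma$. Let

$$\ell_B=-\log M^\kappa(V_B)=-\sum_x\log\kappa_{c_x}[\omega_x],$$

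where $\omega_x$ concatenates the blocks produced by $x$ in the rows of $B$. The law of $(\ell_B)_B$ does not depend on $\Phi$, so in Steps 2 and 3 we take $\Phi$ to be the identity.

Then $\ell_B$ is a function of the $rn$ independent cells $(X_{u,j},V_u[j])$. Changing one cell affects at most two terms of the sum. Adding or removing a block changes a term by at most $s_{\max}\max_{\gamma,y}\log(1/\gamma(y))$. Changing a count changes a term by at most $\max_{c,\gamma}\log(1/\kappa_c(\gamma))$. With $\gamma$ ranging over $\Gamma$, both are finite constants.

Proposition 1(c) and a union bound over the $2^m$ sets $B$ give

$$\max_B\frac{|\ell_B-\mathbb E\ell_B|}{rn}\to0\quad\text{in probability}. \tag{6}$$

*Step 3: The mean.* Let $D$ be a sum of $c$ independent weights, each drawn from $p_S$ with probability $\tau$ and equal to zero otherwise. With $Y^D$ a word of $D$ i.i.d. letters from $\theta$, define

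$$F_c(\theta,\tau)=-\frac1c\,\mathbb E\log\kappa_c[Y^D],\qquad F_\infty(\theta,\tau)=\tau\,\mathbb E[S]\min_{\gamma\in\Gamma}\sum_y\theta(y)\log\frac1{\gamma(y)}.$$

Give cell $(u,j)$ the weight $S_j$ if $u\in B$, and zero otherwise. Define $F^{(n)}_c$ like $F_c$, but with the $c$ weights sampled without replacement from these $rn$ cells.

Given $c_x=c$, the cells holding $x$ form a uniform $c$-subset. Also,

$$c\Pr(c_x=c)=rn\,p_X(x)\Pr\big(\mathrm{Binom}(rn-1,p_X(x))=c-1\big).$$

Therefore

$$\frac{\mathbb E\ell_B}{rn}=\mathbb E\,F^{(n)}_{1+N'}(W_X,\tau), \tag{7}$$

where $X\sim p_X$ and, given $X$, $N'\sim\mathrm{Binom}(rn-1,p_X(X))$.

For fixed $c$, the two ways of sampling weights are within $o(1)$ in total variation, uniformly in $B$. So $F_c^{(n)}-F_c\to0$ uniformly in $\theta$ and $B$.

For large $c$, the measure $\kappa_c$ is uniform, so $-\log\kappa_c[\omega]$ is within $\log|\Gamma|$ of $\min_\gamma(-\log\gamma(\omega))$. Under either sampling rule, $D$ has variance $O(c)$, and hence so does each $-\log\gamma(Y^D)$. It follows that, uniformly,

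$$F_c=F_\infty+O(c^{-1/2}),\qquad F_c^{(n)}=F_\infty+O(c^{-1/2})+o(1).$$

Thus $F^{(n)}-F\to0$ uniformly in all arguments, and $F$ is continuous on the compact space $\{1,2,\dots,\infty\}\times\Delta\times[0,1]$.

By Definition 4 and the Poisson limit of the binomial law, $(N',W_X)$ converges in law to the pair $(N,\theta)$ of Definition 7. Combining this with (6) and (7),

$$\max_B\Big|\frac{\ell_B}{rn}-h_\kappa(\tau)\Big|\to0\quad\text{in probability},\qquad h_\kappa(\tau)=\mathbb EF_{1+N}(\theta,\tau). \tag{8}$$

*Step 4: The best kernel.* Let $\kappa_c^\circ$ be the conditional law of $\theta$ given $1+N=c$, chosen arbitrarily if this event is null. Define $h(\tau)$ like $h_\kappa(\tau)$, using $\kappa^\circ_c$ for finite $c$ and using $\tau\mathbb E[S]H(\theta)$ in place of $F_\infty$. Here $H(\theta)$ is the entropy of the pmf $\theta$.

Given $1+N=c$ and $D$, the word $Y^D$ has pmf $\kappa^\circ_c[\cdot]$. Since cross-entropy is at least entropy,

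$$h_\kappa\ge h\quad\text{for every regular }\kappa. \tag{9}$$

Now apply (4) with $P_c$ the law of $[\theta]$ under $\kappa^\circ_c$. The resulting kernel satisfies $\kappa_c^\circ[\omega]\le2^{\eta(s_{\max}+1)c}\kappa_c[\omega]$ for all words of length at most $s_{\max}c$. For $c=\infty$, take $\gamma=[\theta]$ in the minimum. This shows that

$$h_\kappa\le h+\epsilon\quad\text{for some }\kappa\in\mathcal K_\epsilon. \tag{10}$$

To compute $h$, condition on $1+N=c<\infty$, and let $E_b$ be the entropy of $b$ blocks given their lengths. The conditional contribution to $h(\tau)$ is

$$\frac1c\sum_{b=0}^c\binom cb\tau^b(1-\tau)^{c-b}E_b .$$

It vanishes at $\tau=0$. With $t=(1+\beta)\tau$, its derivative is

$$\sum_{b=0}^{c-1}\binom{c-1}b\tau^b(1-\tau)^{c-1-b}(E_{b+1}-E_b)=H(Y^S|S,Z_t,N=c-1).$$

On $\{N=\infty\}$, the derivative is $H(Y^S|S,Z_t,N=\infty)$ by definition. These derivatives are continuous in $\tau$ and bounded by $s_{\max}\log|\mathcal Y|$. Averaging over $N$ shows that $J$ is continuous and that

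$$h(\tau)=\tau H_0-\frac{\Psi((1+\beta)\tau)}{1+\beta}. \tag{11}$$

*Step 5: Comparing the likelihoods.* With probability tending to one, the following three bounds hold for all $B$.

First, Lemma 1, (8) and (9) give

$$\log M^*(V_B)\le-rn\,h(\tau)+2\epsilon rn.$$

Second, (8) and (10) give

$$\log\hat M(V_B)\ge-rn\,h(\tau)-2\epsilon rn.$$

Third, $M^*$ is the true conditional pmf. By Proposition 1(a), each event $M^\kappa_{s^n}(V_B)>2^{\epsilon rn}M^*(V_B)$ has probability at most $2^{-\epsilon rn}$. There are $2^m|\mathcal S||\mathcal K_\epsilon|=2^{o(rn)}$ such events with $\kappa\in\mathcal K_\epsilon$. A union bound and Lemma 1 give

$$\log\hat M(V_B)\le\log M^*(V_B)+2\epsilon rn.$$

Both log-likelihoods are therefore within $4\epsilon rn$ of $-rn\,h(\tau)$. Since $\epsilon$ is arbitrary and $r/m\to1+\beta$, the lemma follows from (5) and (11). ∎

### C. Proof of Lemma 3

Condition on $\Phi$. For $v,v'\in\mathcal Y^K$, consider the empirical distribution of the $n$ block pairs $(v[j],v'[s^n,j])$. Let $\mathcal T(v'|v)$ be the set of words that give the same empirical distribution when substituted for $v'$. Put $q(v'|v)=1/|\mathcal T(v'|v)|$. There are at most $(n+1)^d$ such empirical distributions, so

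$$\sum_{v'}q(v'|v)\le(n+1)^d. \tag{12}$$

*Step 1: Removing the large alphabet.* Fix $T$, and put $A=[m]\setminus T$ and $B=T\cup\mathcal G$. Let $\mathcal F$ be generated by $V_{\mathcal U}$ and the rows of $\mathbf X^+$ in $B$. For $v_A\in(\mathcal Y^K)^A$, define

$$P(v_A)=\mathbb E\left[\frac{M(V_B,v_A)}{M(V_B)}\,\middle|\,\mathcal F\right],$$

with $0/0=0$. Then $\sum_{v_A}P(v_A)\le1$.

Given $\mathcal F$, the entries $X_{i,j}$ with $i\in A$ are independent, and the law of each depends only on the block $V_i[j]$. Fix $i\in A$ and a permutation $\rho$ of $[n]$ that preserves both $V_i[j]$ and $s_j$.

Permuting row $i$ of $\mathbf X$ by $\rho$ preserves its conditional law. It also preserves the counts $\mathbf c$, and hence $M(V_B)$. If the blocks of $v_i$ are permuted in the same way, (2) shows that $M(V_B,v_A)$ is preserved too. So $P$ is unchanged when the blocks of $v_i$ are permuted by $\rho$.

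These permutations act transitively on $\mathcal T(v_i|V_i)$. Thus $P$ is constant on $\prod_{i\in A}\mathcal T(v_i|V_i)$, which implies

$$P(v_A)\le\prod_{i\in A}q(v_i|V_i).$$

We may substitute the $\mathcal F$-measurable values $v_i=V_{\pi(i)}$. Apply Markov's inequality conditionally on $\mathcal F$, and take a union bound over $T$. With probability at least $1-2^{-m}$, for all $T$,

$$\sum_{\pi\in\Pi_T}\frac{M(V^\pi)}{Q_{\mathcal U}}\le4^m\,\frac{M(V_B)}{Q_B}\sum_{\pi\in\Pi_T}\prod_{i\in A}\frac{q(V_{\pi(i)}|V_i)}{Q(V_{\pi(i)})}. \tag{13}$$

*Step 2: Breaking the cycles.* For disjoint $A',A''\subseteq[m]$ of equal size, define the following sum over bijections:

$$\Sigma(A',A'')=\sum_{f:A'\to A''}\ \prod_{i\in A'}\frac{q(V_{f(i)}|V_i)}{Q(V_{f(i)})}.$$

The rows in each product are distinct, and hence independent. By (12),

$$\mathbb E\,\Sigma(A',A'')\le\big(m(n+1)^d\big)^{|A'|}.$$

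There are at most $3^m$ pairs $(A',A'')$. So with probability at least $1-2^{-m}$, every $\Sigma(A',A'')$ is at most $6^m$ times this bound.

Each $\pi\in\Pi_T$ has no fixed point in $A$. Properly coloring its cycles with three colors partitions $A$ into $A_1,A_2,A_3$ with $\pi(A_a)\cap A_a=\varnothing$. The images $\pi(A_a)$ also partition $A$, and there are at most $9^m$ pairs of such partitions. For each pair, the permutations that produce it contribute at most a product of three sums $\Sigma$.

The last sum in (13) is therefore at most

$$9^m\,6^{3m}\big(m(n+1)^d\big)^{|A|}.$$

Since $4\cdot9\cdot6^3<2^{13}$, the lemma follows. ∎

### D. Proof of Theorem 2

Let $\mathcal D=(\mathbf X^+,\mathbf G^{(2)})$. For each $l$, the index $U=\sigma^{-1}(l)$ is uniform and independent of $(\mathcal D,V_{\mathcal U})$, and $Y_l=V_U$. Fano's inequality and the symmetry of the rows give

$$\Pr(\psi(l)=U)\log m-1\le I(U;Y_l|\mathcal D)\le H(V_1)-H(V_1|\mathcal D). \tag{14}$$

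Here $H(V_1)=nH_0+o(n)$.

Fix $t\in(0,1]$, and let $T=\{1,\dots,\lceil tm\rceil\}$. Subadditivity and symmetry give $|T|\,H(V_1|\mathcal D)\ge H(V_T|\mathcal D)$. The latter entropy is the mean of the nonnegative variable

$$\log M^*(V_{\mathcal G})-\log M^*(V_{T\cup\mathcal G}).$$

By Lemma 2 and (5), this variable divided by $mn$ converges in probability to $tH_0-\int_\beta^{\beta+t}J(u)\,du$. Fatou's lemma yields

$$\liminf_{n\to\infty}\frac1nH(V_1|\mathcal D)\ge H_0-\frac1t\int_\beta^{\beta+t}J(u)\,du .$$

Substitute this into (14) and average over $l$ to obtain

$$\limsup_{n\to\infty}P_{\rm match}\le\frac1{Rt}\int_\beta^{\beta+t}J(u)\,du .$$

Letting $t\to0$ and using the continuity of $J$ completes the proof. ∎
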